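\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\operatorname{OPT}_{\mathrm{on}}}
\newcommand{\err}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hist}{\mathcal H}

\title{\bfseries Short Proofs for Robust and Learned\\Online Matching in Growing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ga\l\k{a}zka and Wdowicka proved two guarantees for irrevocable matching in a tree that grows one leaf at a time. Following an incorrect affine forecast costs at most twice the accumulated total-variation error, and learning the parameter of uniform--preferential attachment by geometric updates costs $O(\sqrt n\log^2n)$. We give short, self-contained proofs of both for the same policies. The new ingredient is a sensitivity bound in which the error in a vertex's price is divided by that vertex's attachment rate. Averaging over the next parent then requires only the fact that the degrees sum to $2(t-1)$. This removes the degree-moment estimates, and with them the problem of dependence between the estimator and the tree. It also removes both logarithms: the regret of the geometric-update policy is at most $70\sqrt n$.
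\end{abstract}

\section{Introduction}

In online matching on a growing tree, each new vertex brings one edge, which must be taken or lost on the spot. Whether to take it depends on the further offers that its endpoints can expect, and hence on the law of growth. \citet{gw2026} showed that, when attachment probabilities are affine in the degree, an optimal policy gives each unmatched vertex a price and takes an edge if its two prices add up to at most one. They then bounded the loss incurred when the prices come from a wrong model, or from a model estimated as the tree grows.

The second bound takes most of the work. In their analysis, a parameter error $\delta$ moves the price of a vertex of degree $d$ at time $t$ by $O(\delta d\sqrt{n/t})$, where $n$ is the horizon. Parents are chosen with a bias towards high degree, so averaging this estimate produces the sum of squared degrees. That sum is random and depends on the same tree as the estimator. Its first two moments must therefore be controlled before the two can be separated by Cauchy--Schwarz.

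We show that this step can be avoided. On \emph{every} tree, one decision made with parameter error $\delta$ costs $O(\delta(1+\log(n/t)))$ on average over the next parent. The learning theorem follows by inserting $\E\delta=O(t^{-1/2})$ and summing over $t$.

\subsection{Main results}
We prove the two principal theorems of \citet{gw2026}. The notation is defined in Section~\ref{sec:model}.
\begin{enumerate}
\item \emph{Stability} (their Theorem~3.2). For any true law $P$, the threshold policy of an affine forecast $Q$ has regret at most $2\err_n(P,Q)$. Theorem~\ref{thm:robust} includes their two-sided refinement.
\item \emph{Learning} (their Theorem~7.3). Under uniform--preferential attachment with unknown $\theta\in[0,1]$, their geometric-update policy has regret at most $70\sqrt n$. The policy, its estimator and its running time are unchanged. The finite-horizon bound in Theorem~\ref{thm:learning} implies theirs for every $n\geq4$, and it answers their question whether the logarithmic factors can be removed.
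\end{enumerate}

\subsection{Structure of the argument}
Section~\ref{sec:model} defines the prices and shows that they increase with the degree $d$. In the uniform--preferential family they do so by steps of at most $1/d$. Section~\ref{sec:stability} derives one pathwise identity, which gives stability, optimality of the threshold policy and an exact formula for regret. That section condenses the potential argument of \citet{gw2026}, dispensing with the prior computation of the value function. Section~\ref{sec:estimation} is a shortened form of their analysis of the leaf count. The substantive change is in Section~\ref{sec:learning}, where the $1/d$ bound leads to a single induction that replaces both their sensitivity lemma and their degree-moment lemma. No result of their paper is assumed.

\subsection{Related work}
The model, the price recursion, the unit-span observation, the estimator and the update schedule are all due to \citet{gw2026}. So is the plan of charging each wrong decision to a difference of prices. Our additions are the increment bound \eqref{eq:increment} and the weighted comparison in Lemma~\ref{lem:sensitivity}.

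Telescoping a Bellman potential is a standard device. It underlies the performance-difference lemma of \citet{kakade2002} and the compensated coupling of \citet{vera2021}. Theorem~\ref{thm:robust} is a relative of the simulation lemma of \citet{kearns2002}.

\citet{acan2019} study the greedy matching in attachment graphs, and \citet{gao2021} treat parametric inference for preferential attachment trees. Matching on forests under adversarial arrivals is considered by \citet{buchbinder2019} and \citet{bosek2026}. Those papers compare with the offline optimum, whereas the benchmark here is an online policy that knows the law.

\section{Model and price structure}\label{sec:model}

The horizon $n\geq2$ is known. The tree $T_2$ is the seed edge $\{1,2\}$. In step $t$, for $2\leq t<n$, vertex $t+1$ is joined to a parent $p_t\in[t]$, forming $T_{t+1}$. The degrees $d_t(v)$ in $T_t$ lie between $1$ and $t-1$ and sum to $2(t-1)$. Given the graph history $\hist_t$, the parent has an arbitrary law $P_t(\cdot\mid\hist_t)$.

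A policy accepts or rejects each edge, including the seed, when it appears. The edges accepted among those of $T_t$ must form a matching $M_t$, and $U_t$ denotes the set of vertices of $T_t$ left unmatched. Growth is exogenous: the graph process is independent of any private randomness of the policy and is unaffected by its decisions. We write $\OPT(P)$ for the supremum of $\E_P|M_n|$ over all such policies. The \emph{regret} of a policy is $\OPT(P)-\E_P|M_n|$.

\begin{definition}[Affine forecast]
An affine forecast $Q$ gives vertex $v$ probability $Q_t(v\mid T_t)=q_t(d_t(v))$, where $q_t(d)=a_t+\beta_td$. The coefficients are deterministic, with $\beta_t\geq0$, $ta_t+2(t-1)\beta_t=1$ and $q_t(d)\in[0,1]$ for $1\leq d<t$. Its error is
\[
 \err_n(P,Q)=\sum_{t=2}^{n-1}\E_P\TV\bigl(P_t(\cdot\mid\hist_t),Q_t(\cdot\mid T_t)\bigr),
\]
where $\TV$ is half the $\ell^1$ distance.
\end{definition}

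Define the \emph{prices} $b_t(d)$, $1\leq d<t$, by $b_n=0$ and, for $t=n-1,\ldots,2$,
\begin{equation}\label{eq:prices}
 \begin{aligned}
 F_t(d)&=\max\{b_{t+1}(d+1),\,1-b_{t+1}(1)\},\\
 b_t(d)&=(1-q_t(d))\,b_{t+1}(d)+q_t(d)F_t(d).
 \end{aligned}
\end{equation}
Put
\[
 h_t(d)=F_t(d)-b_{t+1}(d),\qquad
 \Delta_t(d)=1-b_{t+1}(1)-b_{t+1}(d+1).
\]
The \emph{threshold policy} $\pi_Q$ accepts the seed exactly when $2b_2(1)\leq1$. In step $t$ it accepts exactly when $p_t\in U_t$ and $\Delta_t(d_t(p_t))\geq0$. We write $\nabla f(d)=f(d+1)-f(d)$.

\begin{lemma}[Shape of the prices]\label{lem:shape}
The functions $b_t$ and $h_t$ take values in $[0,1]$, and $\nabla b_t\geq0$. If all the coefficients $a_t$ are nonnegative, then also
\begin{equation}\label{eq:increment}
 \nabla b_t(d)\leq1/d\qquad(1\leq d\leq t-2).
\end{equation}
\end{lemma}

\begin{proof}
Use backward induction from $b_n=0$. The claims for $b_{t+1}$ show that $F_t$, $h_t$ and $b_t$ lie in $[0,1]$ and that $\nabla F_t\geq0$. Since $q_t(d+1)=q_t(d)+\beta_t$,
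\[
 \nabla b_t(d)=(1-q_t(d))\nabla b_{t+1}(d)
   +\bigl[q_t(d)\nabla F_t(d)+\beta_th_t(d+1)\bigr]\geq0.
\]
For \eqref{eq:increment} it suffices to bound the bracket by $q_t(d)/d=\beta_t+a_t/d$. If $F_t(d+1)=1-b_{t+1}(1)$, then $\nabla F_t(d)=0$ and the bracket is at most $\beta_t$. Otherwise $\nabla F_t(d)\leq h_t(d+1)=\nabla b_{t+1}(d+1)\leq1/(d+1)$, and the bracket is at most $q_t(d+1)/(d+1)=\beta_t+a_t/(d+1)$.
\end{proof}

\section{Stability under an incorrect forecast}\label{sec:stability}

Set $W=\max\{1,2b_2(1)\}+\sum_{s=3}^nb_s(1)$. We record the departures of an arbitrary policy from the threshold rule by nonnegative \emph{gaps}. For the seed, let $g_1=|1-2b_2(1)|$ if the policy departs from the rule, and $g_1=0$ if not. For $2\leq t<n$, let $g_t=|\Delta_t(d_t(p_t))|$ if $p_t\in U_t$ and the policy departs from the rule in step $t$, and $g_t=0$ if not. Every gap is at most one.

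\begin{theorem}[Model-error bound]\label{thm:robust}
For every affine forecast $Q$, every true law $P$ and every policy,
\begin{equation}\label{eq:master}
 \Bigl|\,\E_P|M_n|+\sum_{t=1}^{n-1}\E_Pg_t-W\Bigr|\leq\err_n(P,Q).
\end{equation}
In particular, $\OPT(P)\leq W+\err_n(P,Q)$ and $\E_P|M_n^{\pi_Q}|\geq W-\err_n(P,Q)$, so
\[
 0\leq\OPT(P)-\E_P|M_n^{\pi_Q}|\leq2\err_n(P,Q).
\]
\end{theorem}

\begin{proof}
Add to the size of the matching the prices of all unmatched and all future vertices:
\[
 \Phi_t=|M_t|+\sum_{v\in U_t}b_t(d_t(v))+\sum_{s=t+1}^nb_s(1).
\]
Then $\Phi_2=W-g_1$ and $\Phi_n=|M_n|$. Split step $t$ into three moves. Replacing $b_t$ by $b_{t+1}$ lowers the price of each unmatched vertex of degree $d$ by $q_t(d)h_t(d)$. Inserting $t+1$ as an unmatched leaf transfers $b_{t+1}(1)$ from the second sum to the first. Lastly, if the parent is unmatched and has degree $d$, rejection adds $b_{t+1}(d+1)-b_{t+1}(d)$ and acceptance adds $1-b_{t+1}(1)-b_{t+1}(d)$; in either case the amount is $h_t(d)-g_t$. Hence
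\[
 \Phi_{t+1}-\Phi_t+g_t
 =\sum_{v\leq t}\bigl(\ind_{\{p_t=v\}}-Q_t(v\mid T_t)\bigr)f(v),
 \qquad f(v)=\ind_{\{v\in U_t\}}h_t(d_t(v)).
\]
Given $\hist_t$ and $U_t$, the right-hand side has mean $\sum_v(P_t(v)-Q_t(v))f(v)$. As $0\leq f\leq1$, this is at most $\TV(P_t,Q_t)$ in absolute value. Summing over $t$ proves \eqref{eq:master}. The remaining claims hold because the gaps are nonnegative for all policies and vanish for $\pi_Q$.
\end{proof}

The case $P=Q$ shows that $W=\OPT(Q)$, that $\pi_Q$ is optimal under $Q$, and that every policy satisfies
\begin{equation}\label{eq:regret}
 \OPT(Q)-\E_Q|M_n|=\sum_{t=1}^{n-1}\E_Qg_t.
\end{equation}

\section{Estimation from the leaf count}\label{sec:estimation}

From now on the true law is the uniform--preferential law $P_\theta$, $\theta\in[0,1]$, given by
\[
 q_t^\theta(d)=\frac{1-\theta}{t}+\frac{\theta d}{2(t-1)}.
\]
It is an affine forecast with $a_t\geq0$. Let $L_t$ count the leaves of $T_t$, and put $\ell_t(\theta)=\E_\theta L_t$. Each step raises the count by one, unless the parent is a leaf, when the count stays the same. Thus $L_2=L_3=2$ and
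\begin{equation}\label{eq:leaves}
 \E_\theta[L_{t+1}\mid\hist_t]=(1-\alpha_t)L_t+1,\qquad
 \alpha_t=q_t^\theta(1)=\frac1t-\frac{\theta(t-2)}{2t(t-1)}\in\Bigl[0,\frac1t\Bigr].
\end{equation}
For $k\geq4$, let $\widetilde\theta_k$ minimise $|\ell_k(\lambda)-L_k|$ over $\lambda\in[0,1]$. The proof below shows that $\ell_k$ is strictly increasing, so this is the inverse of $\ell_k$ at $L_k$, clipped to $[0,1]$. Let $\widehat\theta_k\in[0,1]$ be its approximation by bisection to within $1/n$.

\begin{lemma}[Estimation error]\label{lem:estimation}
For $k\geq4$ and $\theta\in[0,1]$,
\[
 \E_\theta|\widehat\theta_k-\theta|\leq
 \epsilon_k:=\min\Bigl\{1,\frac{4\sqrt{k-2}}{k-3}+\frac1n\Bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:leaves} and the law of total variance, $\Var L_{t+1}\leq\Var L_t+1/4$. Hence $\E_\theta|L_k-\ell_k(\theta)|\leq\sqrt{k-2}/2$. The recursion $\ell_{t+1}=(1-\alpha_t)\ell_t+1$ gives $\ell_t\geq t/2$ by induction. Its derivative in $\theta$ gives $\ell_t'\geq(t-3)/8$, by induction from $\ell_3'=0$: for $t\geq3$,
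\[
 \ell_{t+1}'=(1-\alpha_t)\ell_t'+\frac{(t-2)\ell_t}{2t(t-1)}
 \geq\frac{(t-1)(t-3)}{8t}+\frac{t-2}{4(t-1)}
 =\frac18\Bigl(t-2+\frac3t-\frac2{t-1}\Bigr)\geq\frac{t-2}{8}.
\]
Since $\ell_k(\widetilde\theta_k)$ lies between $\ell_k(\theta)$ and $L_k$, we have $|\widetilde\theta_k-\theta|\leq8|L_k-\ell_k(\theta)|/(k-3)$. Take expectations and add the bisection error.
\end{proof}

\section{Learning without degree moments}\label{sec:learning}

\subsection{Weighted sensitivity of the prices}

A superscript on $b$ or $\Delta$ indicates the parameter used in \eqref{eq:prices}. Fix the true parameter $\theta$ and define
\[
 r(d)=2(1-\theta)+\theta d,\qquad
 w(d)=\frac{d-1}{r(d)},\qquad
 \sigma_t=\sum_{s=t-1}^{n-2}\frac1s.
\]
The rate $r$ is positive and nondecreasing, and
\begin{equation}\label{eq:weights}
 \frac{r(d)}{2t}\leq q_t^\theta(d)\leq\frac{r(d)}{2(t-1)},\qquad
 w(d+1)\leq\frac{d}{r(d)}=w(d)+\frac1{r(d)}.
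\end{equation}
The denominator of $w$ will cancel against the attachment probability.

\begin{lemma}[Weighted sensitivity]\label{lem:sensitivity}
Let $\lambda\in[0,1]$ and $\delta=|\theta-\lambda|$. For $1\leq d<t\leq n$,
\begin{equation}\label{eq:sensitivity}
 |b_t^\theta(d)-b_t^\lambda(d)|\leq\delta\,(w(d)+\sigma_t).
\end{equation}
Consequently, for $2\leq t<n$ and every tree $T_t$, with degrees $d_v$,
\begin{equation}\label{eq:average}
 \sum_{v\leq t}q_t^\theta(d_v)\,|\Delta_t^\theta(d_v)-\Delta_t^\lambda(d_v)|
 \leq\delta\,(1+2\sigma_{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:sensitivity} is trivial at $t=n$. Assume it at $t+1$, and write $q=q_t^\theta(d)$. As $1\leq d\leq t-1$,
\[
 |q-q_t^\lambda(d)|=\frac{\delta}{2t}\Bigl|d-2+\frac d{t-1}\Bigr|\leq\frac{\delta d}{2t}.
\]
For $\gamma\in\{\theta,\lambda\}$, the price $b_t^\gamma(d)$ is the maximum of
$(1-q_t^\gamma(d))b_{t+1}^\gamma(d)+q_t^\gamma(d)x^\gamma$
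over the two choices $x^\gamma=b_{t+1}^\gamma(d+1)$ and $x^\gamma=1-b_{t+1}^\gamma(1)$. It is enough to compare $\theta$ with $\lambda$ for each choice separately. The absolute difference is at most
\[
 D=(1-q)\,|b_{t+1}^\theta(d)-b_{t+1}^\lambda(d)|+q\,|x^\theta-x^\lambda|
   +\frac{\delta d}{2t}\,|x^\lambda-b_{t+1}^\lambda(d)|.
\]
For the first choice, the last absolute value is at most $1/d$ by \eqref{eq:increment}. The induction hypothesis and \eqref{eq:weights} give
\[
 D\leq\delta\Bigl(\sigma_{t+1}+w(d)+\frac q{r(d)}+\frac1{2t}\Bigr)
  \leq\delta\Bigl(\sigma_{t+1}+w(d)+\frac1{t-1}\Bigr).
\]
For the second choice, it is at most $1$. Since $w(1)=0$ and $qw(d)\geq(d-1)/(2t)$,
\[
 D\leq\delta\Bigl(\sigma_{t+1}+(1-q)w(d)+\frac d{2t}\Bigr)
  \leq\delta\Bigl(\sigma_{t+1}+w(d)+\frac1{2t}\Bigr).
\]
As $\sigma_t=\sigma_{t+1}+1/(t-1)$, this proves \eqref{eq:sensitivity}.

It follows that $|\Delta_t^\theta(d)-\Delta_t^\lambda(d)|\leq\delta(w(d+1)+2\sigma_{t+1})$. To obtain \eqref{eq:average}, note that $\sum_vq_t^\theta(d_v)=1$ and, by \eqref{eq:weights},
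\[
 \sum_{v\leq t}q_t^\theta(d_v)\,w(d_v+1)\leq\sum_{v\leq t}\frac{d_v}{2(t-1)}=1.\qedhere
\]
\end{proof}

\subsection{The policy and its regret}

Let $\kappa(t)$ be the largest power of two not exceeding $t$. The geometric-update policy $A^{\mathrm{geo}}$ of \citet{gw2026} takes the seed and any feasible edge in steps $2$ and $3$. In each step $t\geq4$ it follows the threshold rule for parameter $\widehat\theta_{\kappa(t)}$ and horizon $n$.

\begin{theorem}[Square-root regret]\label{thm:learning}
For all $n\geq4$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:learning}
 \OPT(P_\theta)-\E_\theta|M_n^{A^{\mathrm{geo}}}|
 \leq\frac43+\sum_{t=4}^{n-2}\epsilon_{\kappa(t)}(1+2\sigma_{t+1})
 \leq70\sqrt n.
\end{equation}
The policy can be run with $O(n^2\log n)$ arithmetic operations and $O(n)$ stored entries.
\end{theorem}

\begin{proof}
Apply \eqref{eq:regret} with $Q=P_\theta$. We have $g_1\leq1$. Both seed vertices are matched, so $g_2=0$ and $\E_\theta g_3\leq q_3^\theta(1)\leq1/3$. Also $g_{n-1}=0$, because $\Delta_{n-1}=1$ for every parameter.

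For $4\leq t\leq n-2$, condition on $\hist_t$. This fixes both the tree and $\lambda=\widehat\theta_{\kappa(t)}$. The rules for $\theta$ and $\lambda$ disagree only if one of $\Delta_t^\theta$ and $\Delta_t^\lambda$ is negative at the parent's degree and the other is not. Hence $g_t\leq|\Delta_t^\theta-\Delta_t^\lambda|$ at that degree, and \eqref{eq:average} gives
\begin{equation}\label{eq:step}
 \E_\theta[g_t\mid\hist_t]\leq|\widehat\theta_{\kappa(t)}-\theta|\,(1+2\sigma_{t+1}).
\end{equation}
Lemma~\ref{lem:estimation} now yields the first inequality in \eqref{eq:learning}.

Next, $\sqrt t\,\epsilon_{\kappa(t)}\leq7$. This is trivial for $t\leq49$. For larger $t$, we have $k=\kappa(t)\geq32$ and $t<2k$, so $\sqrt t\,\epsilon_k\leq4\sqrt2\,(k-1)/(k-3)+1/7<7$. The middle expression in \eqref{eq:learning} is therefore at most
\[
 7\sum_{t=1}^n\frac1{\sqrt t}+14\sum_{s=1}^n\frac1s\sum_{t=1}^s\frac1{\sqrt t}
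 \leq14\sqrt n+56\sqrt n,
\]
where the term $t=1$ absorbs $4/3$ and we used $\sum_{t\leq s}t^{-1/2}\leq2\sqrt s$.

At each of the $O(\log n)$ updates, bisection evaluates $\ell_k$ at $O(\log n)$ points, at cost $O(n)$ each. The recursion \eqref{eq:prices} takes $O(n^2)$ operations, with two rows kept at a time. Since $\Delta_t(d)$ is nonincreasing in $d$, one stored threshold per step describes the rule. Each arrival then takes constant work.
\end{proof}

\paragraph*{Comparison with the earlier finite-horizon bound.}
The bound in Theorem~7.3 of \citet{gw2026} is
\[
 B_n=3+\sum_{t=4}^{n-1}\epsilon_{\kappa(t)}
 \Bigl[\,\prod_{s=t}^{n-2}\Bigl(1+\frac1{2s}\Bigr)-1\Bigr]
 \Bigl(4+\sqrt3\sum_{j=1}^{t-1}\frac1j\Bigr).
\]
We check that the middle expression in \eqref{eq:learning} never exceeds $B_n$. The square bracket is at least $\sigma_{t+1}/2$ and the last factor is at least $7$. Thus $B_n\geq3+\frac72S$, where $S=\sum_{t=4}^{n-2}\epsilon_{\kappa(t)}\sigma_{t+1}$. Since $\epsilon_{\kappa(t)}$ is nonincreasing and at most one, exchanging the order of summation gives
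\[
 \frac32S\geq\sum_{s=4}^{n-2}\frac{3(s-3)}{2s}\,\epsilon_{\kappa(s)}
 \geq\sum_{s=4}^{n-2}\epsilon_{\kappa(s)}-\sum_{s=4}^{8}\frac{9-s}{2s}
 \geq\sum_{s=4}^{n-2}\epsilon_{\kappa(s)}-\frac32.
\]
Hence $B_n\geq\frac32+\sum_{s=4}^{n-2}\epsilon_{\kappa(s)}+2S$, as required.

\section{Discussion}

A change of parameter alters the attachment probability of a vertex by an amount that grows linearly with its degree. Lemma~\ref{lem:sensitivity} explains why this does little harm. While the vertex is rejecting edges, one more child is worth at most $1/d$ to it. Once it is accepting edges, only its next child matters.

Because \eqref{eq:average} holds for every tree, the one-step bound \eqref{eq:step} remains valid for any estimate in $[0,1]$ computed from the past, updated at any times. Any such estimate with mean absolute error $O(t^{-1/2})$ therefore gives regret $O(\sqrt n)$. Geometric updates serve only to save computation. We have not optimised the constant $70$, and we prove no lower bound, so the minimax rate may still be smaller than $\sqrt n$.

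\section*{Declaration of generative AI use}
This note was written by an AI model. None of the proofs relies on machine computation.

\end{document}
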